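# On Age of Information for Blocking Queues With General Arrivals: A Sharp Two-Moment Bound for GI/GI/1/1 and an Additive Bound for Tandems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information (AoI) of discrete time queues that discard arrivals when full. Service times are independent of each other and of the source, and are identically distributed at each queue. Statements about mean AoI assume finite second moments. For a bufferless queue with renewal arrivals, we prove that the stationary AoI is dominated, in the increasing concave order, by the age at the source plus an independent copy of the AoI of the saturated queue. The resulting two-moment bound on the mean is sharp for every service law and every mean source age. Its continuous time version strengthens Lorden's inequality. For an arbitrary arrival sequence, the residual service term in the bound doubles, and the factor two is optimal. Finally, for any tandem of finite first-come-first-served blocking queues, we bound the AoI distribution at every time. The mean AoI added by the tandem is at most $\sum_i\big((c_i-1)E[B_i]+3E[B_i^2]/E[B_i]\big)$, where $c_i$ and $B_i$ are the capacity and service time of queue $i$. The constant 3 cannot be lowered below 2.

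## I. Introduction

A monitor that receives updates through a network acts on data that are already old. The age of information (AoI), the time since the generation of the newest delivered update, measures this staleness [2], [3]. Many systems keep the age low by using small buffers and discarding excess packets.

The bufferless queue with Poisson arrivals was analyzed in [4], [5]. Zhang and Xu [1] studied its discrete time version, the Ber/G/1/1 queue, through a two-dimensional Markov chain. They proposed to extend the analysis to more systems and to reach continuous time results from discrete ones.

For renewal arrivals, exact expressions are given in [6]–[8], and Cao [9] recently obtained recursions for the slotted queue with any finite capacity. These depend on the full input distributions. Upper bounds appear in [6], [7]. To our knowledge, the bounds that use only input moments require an exponential law or a shape condition such as log-concavity.

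For several hops, ages add along preemptive memoryless servers [10] and along caches refreshed at renewal times [11]. Bounds for arbitrary generation times are known when nodes retain their freshest packet and service times are new-better-than-used [12]. Blocking nodes discard the freshest packet instead. Their tandems have been analyzed for exponential service, through the mean AoI of a short line [13] and the mean peak AoI of a line of any length [14].

In this paper we ask what can be guaranteed about the AoI of a blocking system without solving it. For waiting times, Kingman's bound [15] answers this question with two moments. Let $\alpha$ be the mean age at the source and $\overline\Delta$ the mean AoI at the destination. For a service time $B$, put

$$m=E[B],\qquad \kappa=\frac{E[B^2]}{E[B]},\qquad \beta=\frac{\kappa-1}{2}.$$

Under the independence assumptions of Section II, we prove the following.

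| System | Source | Upper bound on $\overline\Delta-\alpha$ | Sharpness |
|---|---|---|---|
| One bufferless queue | renewal | $m+\beta$ | sharp for every service law and every $\alpha$ |
| One bufferless queue | arbitrary | $m+2\beta$ | sharp for constant service |
| Tandem with capacities $c_i$ | arbitrary | $\sum_i((c_i-1)m_i+3\kappa_i)$ | best coefficient of $\kappa_i$ lies in $[2,3]$ |

The first and third bounds come from comparisons of entire distributions. The third needs no stationarity or stability assumption. It cannot be obtained by adding one-hop bounds, because a blocking node can select the slowest packets of its predecessor. In one example, appending a comparatively fast server triples the AoI.

The methods are closest to Lorden's work on overshoots [16]; see also [17]. For constant service, the mean inequality for renewal arrivals is essentially a step in his proof, and we borrow his averaging of a subadditive function. Random service requires a further argument.

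Section II defines the model and Section III presents the results. Section IV evaluates examples, and Section V concludes. Longer proofs are in the appendices.

## II. System Model and Problem Formulation

Events occur at the slot boundaries $t=0,1,2,\ldots$, which we call epochs. The source generates infinitely many packets, the first at epoch 0 and at most one per epoch. Packets pass through nodes $1,\ldots,n$ in order.

Node $i$ is a work-conserving first-come-first-served queue. It holds at most $c_i\ge1$ packets, including the one in service, and discards arrivals when full. A service of length $B$ started at $t$ ends at $t+B$, when the packet reaches the next node. Each node processes a departure before an arrival at the same epoch. The network starts empty.

Service times are positive integers. They are mutually independent and independent of the source, and those at node $i$ are distributed as $B_i$. The parameters $m_i,\kappa_i,\beta_i$ are as above, and we omit the index when $n=1$. The model of [1] is the case $n=c_1=1$ with a Bernoulli source.

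**Definition 1.** The AoI $\Delta(t)$ is $t$ minus the generation epoch of the newest packet delivered by $t$, with $\Delta(t)=t$ before the first delivery. The source age $\Delta_0(t)$ is $t$ minus the last generation epoch not exceeding $t$, with $\Delta_0(t)=0$ for $t<0$. Set

$$\overline\Delta=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E[\Delta(t)],\qquad \alpha=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E[\Delta_0(t)].$$

A *renewal source* has independent gaps distributed as $A$. In that case, $\Delta$ denotes a variable whose law is the long-run frequency distribution of $\Delta(t)$. For one bufferless queue with finite second moments, the renewal-reward theorem gives $E[\Delta]=\overline\Delta$.

For a positive integer variable $X$ with finite mean, define $X^\circ$ and $\widehat X$ by

$$\Pr\{X^\circ=j\}=\frac{\Pr\{X>j\}}{E[X]},\qquad \Pr\{\widehat X=j\}=\frac{j\Pr\{X=j\}}{E[X]}\qquad(j\ge0).$$

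Thus $E[B^\circ]=\beta$, and $\alpha=E[A^\circ]$ for a renewal source. We write $\le_{st}$ for stochastic order and $E[X;F]$ for $E[X\mathbf 1_F]$.

We will use one counting identity. Let $g(t)\in\{0,\ldots,t\}$ be nondecreasing, and let $\tau(s)=\min\{t:g(t)\ge s\}$. Counting the pairs with $g(t)<s\le t<T$ in two ways gives

$$\sum_{t=0}^{T-1}(t-g(t))=\sum_{s=1}^{T-1}\big(\min(\tau(s),T)-s\big).\tag{1}$$

## III. Discrete AoI Bounds: Blocking Queues

### A. The stationary AoI: GI/GI/1/1 queues

Let $n=c_1=1$, and let the source be renewal. Let $u_j$ be the probability that a packet is generated at epoch $j$. The following decomposition is a convenient form of the known exact analysis [6]–[8], [18].

**Theorem 1.** *If $A$ and $B$ have finite means, then*

$$\Delta\overset{d}{=}B+A^\circ+Z,\qquad \Pr\{Z=j\}=\frac{u_j\Pr\{B>j\}}{\sum_{l\ge0}u_l\Pr\{B>l\}},\tag{2}$$

*where the three terms are independent.*

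*Proof.* Admissions form a renewal process. Its gap $Y$ is the first sum of source gaps that is at least $B$.

Between deliveries $k$ and $k+1$, the AoI runs through the integers from the $k$th service time up to, but excluding, the $k$th admission gap plus the next service time. With $B'$ an independent copy of $B$, the strong law gives

$$\Pr\{\Delta=x\}=\frac{\Pr\{B\le x\}-\Pr\{Y+B'\le x\}}{E[Y]}=\Pr\{B'+Y^\circ=x\}.$$

Now consider one admission cycle. The expected number of epochs lying $l$ slots after the latest arrival, with that arrival $j$ slots after the admission, is $u_j\Pr\{B>j\}\Pr\{A>l\}$. This product form gives $Y^\circ\overset d=Z+A^\circ$ with independent terms. ∎

For a Bernoulli source, $u_0=1$ and $u_j=p$ for $j\ge1$. Hence

$$E[\Delta]=\frac{1-p}{p}+m+\frac{pm\beta}{1+p(m-1)}.$$

For geometric service this agrees with Corollary 3 of [1]. For general service, equations (2)–(3) of [1] use a hazard rate whose index is one too small. That chain has service time 1 with probability $\Pr\{B=1\}$ and $1+B'$ otherwise, so its distribution generally differs from (2).

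The term $Z$ contains all the interaction between source and server. It can change abruptly with the source law, since arrivals may fall just before or just after a service ends. We control it using only the subadditivity of

$$U(k)=u_0+\cdots+u_{k-1}.$$

Indeed, restarting the source at its first arrival in a window of length $l$ gives $U(k+l)-U(k)\le U(l)$.

**Lemma 1.** *Let $u_0>0$ and $u_j\ge0$ have subadditive partial sums $U(k)$. Let $w_0\ge w_1\ge\cdots\ge0$ be summable, with $w_0>0$. For every nondecreasing concave $f$ on $\{0,1,\ldots\}$,*

$$\frac{\sum_jf(j)u_jw_j}{\sum_ju_jw_j}\le\frac{\sum_jf(j)w_j}{\sum_jw_j}.\tag{3}$$

The proof is in Appendix A. The sequence $u_j$ need not be monotone.

If a packet is generated at every epoch, (2) gives $\Delta\overset d=B+B^\circ$. We call this the *saturated* AoI.

**Theorem 2.** *Let $A$ and $B$ have finite means. All sums below have independent terms.*

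*(a) For every nondecreasing concave $f$,*

$$E[f(\Delta)]\le E[f(A^\circ+B+B^\circ)].$$

*(b) $\Delta\le_{st}A^\circ+B+\widehat B-1$.*

*(c) If the second moments are finite, then*

$$\alpha+m\le E[\Delta]\le\alpha+m+\beta.\tag{4}$$

*For every such service law and every $\alpha\ge0$, the right side is the supremum over renewal sources with mean source age $\alpha$.*

The proof is in Appendix B.

Concavity cannot be dropped in (a). If $A\equiv2$ and $B\equiv3$, then $\Pr\{\Delta\ge6\}=1/4$, whereas $\Pr\{A^\circ+B+B^\circ\ge6\}=1/6$.

The discrete inequality yields a continuous one, along the route suggested in [1]. In the next statement, $X^\circ$ has density $\Pr\{X>x\}/E[X]$.

**Corollary 1.** *Theorem 2(a) holds for the continuous time GI/GI/1/1 queue with arbitrary positive $A,B$ of finite mean. If their second moments are finite, then*

$$E[\Delta]\le\frac{E[A^2]}{2E[A]}+E[B]+\frac{E[B^2]}{2E[B]}.$$

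*Equivalently, if $Y$ is the first renewal epoch at or beyond the independent level $B$, then*

$$\frac{E[Y^2]}{E[Y]}\le\frac{E[A^2]}{E[A]}+\frac{E[B^2]}{E[B]}.\tag{5}$$

The proof is in Appendix B.

For $B\equiv b$, (5) implies Lorden's inequality $E[Y]-b\le E[A^2]/E[A]$. Averaging the constant case over $b$ does not prove (5). It gives the term $E[BY]/E[Y]$, which can exceed $E[B^2]/E[B]$. This happens for $A\equiv10$ and $B$ uniform on $\{10,11\}$.

### B. The mean AoI: arbitrary sources

For a general source we need estimates that hold however the idle periods are placed. Associate with $B$ a positive integer variable $R$ defined by

$$\Pr\{R>y\}=\min\left\{1,\frac{E[B;B>y]}{E[\min(B,y)]}\right\}\qquad(y\ge1).\tag{6}$$

If $B$ is constant, then $R=B$.

**Lemma 2.** *Let $B^{(1)},B^{(2)},\ldots$ be independent copies of $B$, with $m<\infty$. Suppose that service $k$ starts at an epoch $e_k\in\{0,1,\ldots,\infty\}$ determined by $B^{(1)},\ldots,B^{(k-1)}$, and that $e_{k+1}\ge e_k+B^{(k)}$.*

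*Fix $t$. Let $\zeta$ and $\rho$ be the elapsed and remaining times of the service with $e_k\le t<e_k+B^{(k)}$, both zero if there is none. Then*

$$E[\zeta]\le2\beta,\qquad \rho\le_{st}R,\qquad E[R]\le1+3\beta.$$

*Proof.* Let $\varphi$ be bounded, nondecreasing and zero on the negative integers. Put $(L\varphi)(d)=\varphi(d)-E[\varphi(d-B)]$. Since $\varphi(t-e_{k+1})\le\varphi(t-e_k-B^{(k)})$, telescoping gives

$$E\sum_{k:e_k\le t}(L\varphi)(t-e_k)\le\sup\varphi.\tag{7}$$

*Elapsed time.* We may assume $\beta<\infty$. For $d\ge0$, take $\varphi(d)=E[B\min(B-1,d)]/m$, whose supremum is $2\beta$. Keeping only the event $B>d$ in this expectation gives

$$\varphi(d)-\varphi(d-b)\ge\min(b,d)\,E[B;B>d]/m.$$

Write $x=E[B;B\le d]$, $x'=E[B;B>d]$ and $h=d\Pr\{B>d\}$. Since $h\le x'$,

$$(L\varphi)(d)\ge\frac{(x+h)x'}{x+x'}\ge h.$$

A service started at $t-d$ contributes $h$ in expectation to $\zeta$. Thus (7) gives $E[\zeta]\le2\beta$.

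*Remaining time.* Fix $y\ge1$ and put $\mu=E[\min(B,y)]$. For $d\ge0$, take $\varphi(d)=E[\min(B,d+y);B>y]/\mu$. Both for $b\le d$ and for $b>d$,

$$\varphi(d)-\varphi(d-b)\ge\min(b,y)\Pr\{B>d+y\}/\mu.$$

Hence $(L\varphi)(d)\ge\Pr\{B>d+y\}$, and (7) gives $\Pr\{\rho>y\}\le E[B;B>y]/\mu$.

*The mean of $R$.* Put $a_y=E[B;B>y]/m$ and $b_y=E[(B-y)^+]/m$. Considering separately $a_y+b_y\le1$ and $a_y+b_y>1$ shows that

$$\Pr\{R>y\}=\min\{1,a_y/(1-b_y)\}\le a_y+b_y.$$

The sums of $a_y$ and $b_y$ over $y\ge1$ are $2\beta$ and $\beta$. ∎

**Theorem 3.** *For one bufferless queue with $E[B^2]<\infty$ and any source independent of the service times,*

$$\overline\Delta\le\alpha+m+2\beta.\tag{8}$$

*Proof.* Condition on the source. Let $Z(t)$ be the distance from the last admission to the last generation epoch, both taken up to time $t$. This is the elapsed service time at a fixed epoch, so $E[Z(t)]\le2\beta$ by Lemma 2.

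The first delivery of a packet generated at or after $s$ occurs one service time after the first admission at or after $s$. That service time has mean $m$. Applying (1) to deliveries and to admissions gives

$$\sum_{t=0}^{T-1}E[\Delta(t)]\le\sum_{t=0}^{T-1}E[\Delta_0(t)+Z(t)]+Tm.$$

Average over the source and divide by $T$. ∎

Theorem 5(a) below, with $n=1$, shows that (8) is sharp for constant service.

### C. The AoI distribution: tandems of finite queues

Let $R_i$ be defined by (6) from $B_i$. Using mutually independent copies that are also independent of the source, put

$$C=\sum_{i=1}^n\Big(R_i+\sum_{j=1}^{c_i-1}B_{i,j}\Big),\qquad D=\sum_{i=1}^nR_i'.$$

The variable $C$ bounds the time needed to clear all old packets from the network. The variable $D$ bounds the time from a subsequent generation epoch to a delivery.

**Theorem 4.** *For any tandem of Section II with finite mean service times, any source independent of them, and every $t\ge0$,*

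$$\Delta(t)\le_{st}\Delta_0(t-D)+C+D-1.\tag{9}$$

For a Bernoulli source, $\Delta_0(t-D)$ can be replaced by an independent geometric variable of mean $(1-p)/p$. The bound is then a convolution of explicit one-node distributions and holds uniformly in time.

**Corollary 2.** *If $\alpha<\infty$ and every $E[B_i^2]$ is finite, then*

$$\sum_{i=1}^nm_i\le\overline\Delta-\alpha\le\sum_{i=1}^n\big((c_i-1)m_i+3\kappa_i\big).\tag{10}$$

*For constant service times, 3 can be replaced by 2.*

Both statements are proved in Appendix C. In particular, with bounded capacities and bounded coefficients of variation, the added age is within a constant factor of the total mean service time. The factor depends on neither the source nor the number of hops.

The next result shows how far these bounds can be improved.

**Theorem 5.** *In (a) and (b), let $B_i\equiv b_i$, where $2\le b_1<\cdots<b_n$.*

*(a) If all $c_i=1$, there are deterministic sources for which $\overline\Delta-\alpha$ tends to $\sum_i(2b_i-1)$. Thus the coefficient 3 in (10) cannot be replaced by a number below 2.*

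*(b) If all $c_i\ge2$ and the source generates at every epoch, then $\alpha=0$ and $\overline\Delta\ge\sum_i(c_i-1)b_i$. Thus the coefficient of $(c_i-1)m_i$ in (10) is optimal.*

*(c) There is a family of two-node bufferless tandems, indexed by $L\to\infty$, with $\alpha=0$ and the following properties. The mean AoI after the first node is $(1/2+o(1))L$, and $\sum_i(m_i+2\beta_i)=(1+o(1))L$, but $\overline\Delta\ge(3/2-o(1))L$.*

The proof is in Appendix D. Part (c) shows that neither (4) nor (8) can simply be summed over hops.

## IV. Numerical Results

The table gives exact values for one bufferless queue with $B\equiv3$, so that $m=3$ and $\beta=1$. The first four rows follow from (2). In the last row, one packet is admitted every 12 slots.

| Source | $\alpha$ | Mean AoI | $\alpha+m+\beta$ | $\alpha+m+2\beta$ |
|---|---|---|---|---|
| Bernoulli, $p=1/2$ | $1$ | $19/4$ | $5$ | $6$ |
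| Period 2 | $1/2$ | $9/2$ | $9/2$ | $11/2$ |
| Period 3 | $1$ | $4$ | $5$ | $6$ |
| Independent gaps, uniform on $\{2,10\}$ | $23/6$ | $45/6$ | $47/6$ | $53/6$ |
| Alternating gaps 2 and 10 | $23/6$ | $51/6$ | $47/6$ | $53/6$ |

The two periodic sources attain the two ends of (4). The last two sources have the same gap frequencies, yet the alternating one exceeds the renewal bound. The renewal assumption in Theorem 2 therefore cannot be removed.

## V. Conclusion

For a bufferless queue with renewal arrivals, the mean AoI never exceeds the mean source age plus the mean saturated AoI. For arbitrary independent sources and tandems of finite blocking queues, an additive bound still holds, with a larger contribution from each node. Neither bound requires solving the steady state.

The best coefficient of $\kappa_i$ in (10) lies between 2 and 3, and we have not determined it. The tandem bounds are proved in discrete time. They are worst-case guarantees and need not be tight for a particular source.

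## References

[1] J. Zhang and Y. Xu, "On age of information for discrete time status updating system with Ber/G/1/1 queues," arXiv:2109.00246, 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

[4] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] E. Najm, R. Yates, and E. Soljanin, "Status updates through M/G/1/1 queues with HARQ," *Proc. IEEE ISIT*, 2017.

[6] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

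[7] J. P. Champati, H. Al-Zubaidy, and J. Gross, "On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds," *Proc. IEEE INFOCOM*, 2019.

[8] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "The distribution of age-of-information performance measures for message processing systems," *Queueing Systems*, vol. 95, 2020.

[9] D. Cao, "A recursive characterization of age of information in G/G/1/C queues," arXiv:2612.28057, 2026.

[10] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] P. Kaswan and S. Ulukus, "Age of information with non-Poisson updates in cache-updating networks," arXiv:2301.13830, 2023.

[12] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, vol. 27, 2019.

[13] C. Kam, J. P. Molnar, and S. Kompella, "Age of information for queues in tandem," *Proc. IEEE MILCOM*, 2018.

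[14] A. Sinha, S. Singhvi, P. D. Mankar, and H. S. Dhillon, "Peak age of information under tandem of queues," arXiv:2405.02705, 2024.

[15] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[16] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[17] J. T. Chang, "Inequalities for the overshoot," *Ann. Appl. Probab.*, vol. 4, 1994.

[18] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

## Appendix A: Proof of Lemma 1

**A monotone average.** Put

$$V(k)=\sum_{j=1}^kU(j),\qquad \theta_k=\frac{2V(k)}{k(k+1)}\quad(k\ge1),\qquad V(0)=0.$$

Summing $U(k+1)\le U(j)+U(k+1-j)$ over $j=1,\ldots,k$ gives $U(k+1)/(k+1)\le\theta_k$. The number $\theta_{k+1}$ is a convex combination of the two sides of this inequality. Since $\theta_1=U(1)$, we obtain

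$$\frac{U(b)}b\le\theta_b\le\theta_k\qquad(1\le k\le b).\tag{11}$$

**Reduction.** Every nondecreasing concave $f$ is a constant plus a nonnegative combination of the identity and the functions $\min(j,z)$, with integers $z\ge1$. By monotone convergence, it suffices to treat $f(j)=\min(j,z)$.

Let $a$ be the right side of (3). Then $0\le a<z$, because $w_0>0$. Define

$$h(j)=\min(j,z)-a,\qquad H(b)=\sum_{j<b}h(j),\qquad I(b)=\sum_{j<b}h(j)u_j.$$

With $N=\lceil2a\rceil+1$, we claim that

$$I(b)\le\theta_NH(b)\qquad\text{for all }b\ge1.\tag{12}$$

Multiplying (12) by $w_{b-1}-w_b\ge0$ and summing gives

$$\sum_jh(j)u_jw_j\le\theta_N\sum_jh(j)w_j=0,$$

which is (3). The sums converge absolutely, since $h$ is bounded and $u_j\le u_0$.

**Proof of (12).** Fix $b$, and put $y=\min(b-1,z)$ and $r=U(b)/b$. Since $V(y)=\sum_{j<y}(y-j)u_j$,

$$I(b)=(y-a)U(b)-V(y),\qquad H(b)=(y-a)b-\frac{y(y+1)}2.\tag{13}$$

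*Case 1: $H(b)\ge0$.* From $h(j)\le j-a$ we get $H(b)\le b(b-1-2a)/2$. Hence $b\ge N$. By (11), $V(y)\ge ry(y+1)/2$ and $r\le\theta_N$. Therefore

$$I(b)\le rH(b)\le\theta_NH(b).$$

*Case 2: $H(b)<0$ and $y\ge a$.* Since $b\ge y+1$, (13) gives $H(b)\ge(y+1)(y/2-a)$. Thus $a\le y<2a$, and so $1\le y\le N$. By (11), $U(b)\le b\theta_y$ and $\theta_y\ge\theta_N$. Therefore

$$I(b)\le\theta_yH(b)\le\theta_NH(b).$$

*Case 3: $y<a$.* Since $a<z$, we have $y=b-1$ and

$$H(b)=-\frac{b(2a+1-b)}2<0.$$

Put $P=\sum_{l=1}^b(U(l)-rl)$. This is nonnegative by (11), and its last term is zero. Equation (13) gives $I(b)=rH(b)-P$.

Let $k=\lfloor N/b\rfloor$, which is at least 1 because $b<a+1\le N$. Subadditivity gives

$$U(ib+l)-r(ib+l)\le U(l)-rl.$$

Sum over $0\le i<k$ and $1\le l\le b$, and use (11):

$$\theta_N\le\theta_{kb}\le r+\frac{2P}{b(kb+1)}.$$

Now $kb+1>N-b\ge2a+1-b$. It follows that

$$\theta_N|H(b)|\le r|H(b)|+P=-I(b).$$

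This proves (12) in the last case. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** Lemma 1 with $w_j=\Pr\{B>j\}$ compares $Z$ with $B^\circ$. Apply it to $j\mapsto f(x+j)$ and average over $x=B+A^\circ$, using the independence in (2).

**Theorem 2(b).** Fix $z\ge1$. Let $r=\min_{1\le k\le z}U(k)/k>0$, attained at $k_0$. Dividing $b$ by $k_0$ with remainder gives $U(b)\le rb+U(z)$.

The unnormalized weights in (2) therefore satisfy

$$\sum_{j\ge z}u_j\Pr\{B>j\}=E[U(B)-U(z);B>z]\le rE[B;B>z],$$

$$\sum_{j<z}u_j\Pr\{B>j\}=E[U(\min(B,z))]\ge rE[B;B\le z].$$

Thus $\Pr\{Z\ge z\}\le E[B;B>z]/m=\Pr\{\widehat B-1\ge z\}$. Now use (2).

**Theorem 2(c).** Inequality (4) follows from $0\le E[Z]\le E[B^\circ]=\beta$.

For sharpness, fix $\alpha$ and a large integer $L$. Let $A=L$ with probability

$$\varepsilon=\frac{2\alpha}{(L-1)(L-2\alpha)},$$

and let $A=1$ otherwise. Then $E[A^\circ]=\alpha$. As $L\to\infty$, we have $1\ge u_j\ge(1-\varepsilon)^j\to1$ for each $j$. Dominated convergence in (2) gives $E[Z]\to\beta$. ∎

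**Corollary 1.** Let $\nu$ be the renewal measure of $A$, including its atom at zero. The proof of Theorem 1, with lengths in place of counts, gives

$$\Delta\overset d=B+Y^\circ,\qquad Y^\circ\overset d=A^\circ+Z.$$

Both sums have independent terms, and the law of $Z$ is proportional to $\Pr\{B>t\}\,\nu(dt)$.

For small $\delta>0$, apply Lemma 1 with

$$u_j=\nu\big([j\delta,(j+1)\delta)\big),\qquad w_j=\Pr\{B>(j+1)\delta\},\qquad f(j)=\min(j\delta,z).$$

The partial sums are subadditive by the same restarting argument as before.

Write the sums in (3) as integrals with $j=\lfloor t/\delta\rfloor$. The weights are at most $\Pr\{B>t\}$ and converge to it as $\delta\to0$, by right continuity. This function is integrable against both $\nu$ and Lebesgue measure, since $E[B]<\infty$. Dominated convergence gives

$$E[\min(Z,z)]\le E[\min(B^\circ,z)]\qquad(z>0).$$

These inequalities give the increasing concave comparison, which is preserved when an independent term is added. Taking means and using $E[Y^\circ]=E[Y^2]/(2E[Y])$ completes the proof. ∎

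## Appendix C: Proofs of Theorem 4 and Corollary 2

**Theorem 4.** Condition on the source and fix $1\le s\le t$. Call a packet *old* if it is generated before $s$, and *new* otherwise. Packets never overtake one another, and an admitted packet is never displaced. Hence the trajectories of old packets do not depend on new packets.

We twice use the following fact, which follows by successive conditioning. If each increment of a sum is stochastically dominated by a fixed law conditionally on the earlier increments, then the sum is dominated by the convolution of those laws.

*Step 1: clearing the old packets.* Temporarily delete all new packets. Let $W_i(x)$ be the unfinished work at node $i$ after the events of epoch $x$. Put

$$x_0=s-1,\qquad x_i=x_{i-1}+W_i(x_{i-1}).$$

By induction, no old packet reaches node $i$ after $x_{i-1}$, and all have left that node by $x_i$.

Condition on the service times at nodes $1,\ldots,i-1$. This fixes $x_{i-1}$ and the arrival sequence at node $i$. By Lemma 2, the remaining time of the service in progress at $x_{i-1}$ is dominated by $R_i$. At most $c_i-1$ packets are waiting, and their service times are independent of the evolution so far. Consequently $x_n-x_0\le_{st}C$.

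Put $x^*=\max(x_n,s)$. This is a function of the old packets' service times. Since $C\ge1$,

$$x^*\le_{st}s+C-1.\tag{14}$$

*Step 2: delivering a new packet.* Restore the new packets, and condition on all service times of old packets. Let $y_0$ be the first generation epoch at or after $x^*$. It is now fixed, and no old packet remains after the events of that epoch.

Suppose a packet reaches node $i$ at $y_{i-1}$. Whether or not it is admitted, the node is then serving a new packet. Let $y_i$ be the end of that service. This defines $y_1,\ldots,y_n$, and a new packet is delivered at $y_n$.

Condition further on all service times at nodes $1,\ldots,i-1$. Then $y_{i-1}$ and the arrival sequence at node $i$ are fixed. The successive service times of new packets at node $i$ are still independent copies of $B_i$, and each start epoch is determined by the preceding ones. Lemma 2 gives $y_i-y_{i-1}\le_{st}R_i$ conditionally.

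Thus $y_n-y_0\le_{st}D$, conditionally on the old packets' service times.

*Step 3: combining the estimates.* The event $\Delta(t)>t-s$ says that no new packet is delivered by $t$. It implies $y_n>t$. Since $y_0$ is a nondecreasing function of $x^*$, (14) and Step 2 give

$$\begin{aligned}\Pr\{\Delta(t)>t-s\}&\le\Pr\{\text{no generation epoch lies in }[s+C-1,\;t-D]\}\\&\le\Pr\{\Delta_0(t-D)+C+D-1>t-s\}.\end{aligned}$$

This covers the thresholds $0,\ldots,t-1$. Larger thresholds are trivial because $\Delta(t)\le t$. Averaging over the source proves (9). ∎

**Corollary 2.** For each value of $D$,

$$\sum_{t=0}^{T-1}\Delta_0(t-D)\le\sum_{t=0}^{T-1}\Delta_0(t).$$

Hence (9) gives

$$\overline\Delta\le\alpha+\sum_i\big((c_i-1)m_i+2E[R_i]\big)-1.$$

By Lemma 2, $2E[R_i]\le3\kappa_i-1$. For constant service, $E[R_i]=\kappa_i$. This proves the upper bounds.

For the lower bound, let $\tau_0(s)$ be the first generation epoch at or after $s$. Let $\tau_i(s)$ be the first service completion at node $i$ of a packet generated at or after $s$. The service time $S_i(s)$ of that packet has the law of $B_i$ conditionally on the source, and

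$$\tau_i(s)\ge\tau_{i-1}(s)+S_i(s).$$

Fix an integer $\ell\ge1$. Subtracting two instances of (1) gives

$$\sum_{t=0}^{T-1}\big(\Delta(t)-\Delta_0(t)\big)\ge\sum_{s\ge1:\ \tau_0(s)\le T-n\ell}\ \sum_{i=1}^n\min(S_i(s),\ell).$$

The outer sum has $T-n\ell-\Delta_0(T-n\ell)$ terms. Since $\Delta_0(t)^2\le2\sum_{j\le t}\Delta_0(j)$ and $\alpha<\infty$, we have $E[\Delta_0(t)]=O(\sqrt t)$. Taking expectations and dividing by $T$ yields

$$\overline\Delta\ge\alpha+\sum_iE[\min(B_i,\ell)].$$

Let $\ell\to\infty$. ∎

## Appendix D: Proof of Theorem 5

**(a)** Every $Q$ slots, with $Q$ large, generate a burst of $n+1$ packets with successive gaps

$$b_n-1,\quad b_{n-1}-1,\quad\ldots,\quad b_1-1.$$

Constant service preserves the gaps between surviving packets. At node $i$, the last remaining gap is $b_i-1$, and all earlier gaps are at least $b_i$. That node therefore discards exactly the last remaining packet.

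Only the first packet of each burst is delivered, so

$$\overline\Delta=\sum_ib_i+\frac{Q-1}2.$$

The source has one gap of length $Q-\sum_i(b_i-1)$ per period, and its other gaps do not depend on $Q$. Hence

$$\alpha=\frac{Q-1}2-\sum_i(b_i-1)+O(1/Q).$$

Let $Q\to\infty$. Since $\kappa_i=b_i$, the claim about the coefficient follows by taking the $b_i$ large.

**(b)** Put $b_0=1$. Suppose the input to node $i$ eventually has constant gaps $b_{i-1}<b_i$. The node then fills. After each later departure it refills before the next departure, so it never idles and its output has gaps $b_i$.

Each later admitted packet finds $c_i-1$ packets present and stays at least $(c_i-1)b_i$ slots. Induction over $i$ proves the inequality. The claim about the coefficient follows by taking the $c_i$ large.

**(c)** Generate a packet at every epoch. Let $B_1=L$ with probability $\varepsilon=L^{-1/3}$, and $B_1=1$ otherwise. Let $B_2\equiv b=\lceil L^{2/3}\rceil$.

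Then $m_1=o(L)$, $\kappa_1\sim L$ and $m_2=\kappa_2=o(L)$. The mean AoI after node 1 is $m_1+\beta_1\sim L/2$, and $\sum_i(m_i+2\beta_i)\sim L$.

Call a packet *long* if its first service takes $L$ slots. No packet reaches node 2 during that service, so every long packet is admitted there. It is delivered with age $L+b$.

A long packet is followed by $J$ short packets, where $\Pr\{J\ge j\}=(1-\varepsilon)^j$. The next long packet is delivered $J+L$ slots later. If $J<b$, node 2 discards all the intervening short packets, and the total age over this cycle is at least

$$\sum_{l=0}^{L-1}(L+b+l)\ge\frac32L^2.$$

The successive values of $J$ are independent. The strong law and Fatou's lemma give

$$\overline\Delta\ge\frac{\big(1-(1-\varepsilon)^b\big)\frac32L^2}{L+(1-\varepsilon)/\varepsilon}=\Big(\frac32-o(1)\Big)L.$$

∎
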